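# A Weyl law with sharp remainders for the Lagrange multiplier operator of mean-field linear quadratic control with random coefficients and jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Xiong treat the mean-field linear quadratic problem with random coefficients and jumps by attaching Lagrange multipliers to the constraints $\mathbb EX=a$ and $\mathbb Eu=b$. They remark that the operator determining the multipliers is invertible under an additional condition. We show how far this remark can be taken, for bounded coefficients and the standard sign conditions on the weights.

The operator is never boundedly invertible. It is injective if the inverse covariance of the drift control coefficient $B$ is integrable in time, and the integrability exponent cannot be lowered. When the stochastic Riccati equation is solvable, the operator left after eliminating the multiplier of $\mathbb Eu$ has $cr+o(r)$ eigenvalues above $r^{-2}$, where $c$ is computed from an explicit matrix symbol.

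If the covariance of $B$ is also uniformly positive, the remainder is $O(r^{2/3})$ for a symbol of finite 2-variation. It is $O(r^{1/2})$ for a symbol of bounded variation when only the drift is controlled. Both exponents are optimal, even for a constant symbol. When the jumps are controlled there is no general rate, even for coefficient processes that are constant in time.

**Keywords.** Mean-field control, random coefficients, Poisson random measure, extended Lagrange multipliers, eigenvalue asymptotics.

**AMS subject classifications.** 49N10, 93E20, 47B06, 60H10.

## 1 Introduction

Fix a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ with the usual conditions, where $\mathcal F_0$ need not be trivial. It carries a scalar $\mathbb F$-Brownian motion $W$ and an $\mathbb F$-Poisson random measure $N$ with $\sigma$-finite intensity $\nu$ on a space $U_0$. The compensated measure is $\tilde N$. Controls belong to the space $\mathcal U$ of square integrable predictable $\mathbb R^m$-valued processes on $[0,T]$.

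Tang and Xiong [10] study the $\mathbb R^n$-valued system

$$
\begin{aligned}
dX={}&(AX+A_1\mathbb EX+Bu+B_1\mathbb Eu)\,dt+(CX+C_1\mathbb EX+Du+D_1\mathbb Eu)\,dW\\
&+\int_{U_0}(\alpha X_-+\alpha_1\mathbb EX+\beta u+\beta_1\mathbb Eu)\,\tilde N(dt,dz),\qquad X(0)=x,
\end{aligned}\tag{1.1}
$$

with the cost

$$
\mathbb E\Big[\langle GX(T),X(T)\rangle+\int_0^T\big(\langle QX,X\rangle+\langle Q_1\mathbb EX,\mathbb EX\rangle+\langle Ru,u\rangle+\langle R_1\mathbb Eu,\mathbb Eu\rangle\big)dt\Big].\tag{1.2}
$$

All coefficients may be random. They replace $(\mathbb EX,\mathbb Eu)$ in (1.1)–(1.2) by deterministic functions $(a,b)$ and add $2\langle\lambda,\mathbb EX-a\rangle+2\langle\gamma,\mathbb Eu-b\rangle$ to the cost. The deterministic $L^2$ functions $\lambda,\gamma$ are the extended Lagrange multipliers (ELMs).

The minimizer of this relaxed problem has means $d(x,a,b)-\mathcal L(\lambda,\gamma)$, where $d$ and $\mathcal L$ are linear. The multipliers must therefore solve

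$$
\mathcal L(\lambda,\gamma)=d(x,a,b)-(a,b).\tag{1.3}
$$

In the notation of [10], $-\mathcal L$ is the block operator with entries $\mathcal L_3,\mathcal L_4,\tilde{\mathcal L}_3,\tilde{\mathcal L}_4$. Remark 3.1 there says that it is invertible under an additional condition, which is not specified. This leads to the following question.

**Problem (ELM).** Decide in what sense $\mathcal L$ can be inverted, and determine the size of its small eigenvalues.

Yong [14] solved the mean-field linear quadratic problem with deterministic coefficients. Without mean-field terms, random coefficients were treated by Tang [9], and with jumps by Meng [7] and by Zhang, Dong and Meng [15]. The ELM method is due to Xiong and Xu [12], and the constraint on $\mathbb Eu$ was added in [10].

The method has since been applied to Stackelberg games [13]. Other recent work on random coefficients treats a terminal mean-field cost [8] and develops an operator Riccati theory [11]. To our knowledge, the spectrum of the multiplier operator has not been determined in this literature.

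The closest spectral results we know are those of Agrachev [1] and Baranzini [2], who find the eigenvalue asymptotics of the second variation in deterministic control. Our counting arguments are classical: they follow Birman and Solomyak [3] and, for remainders, the comparison principle of Markus and Matsaev [6]. We also use a theorem of Krein on Volterra operators [4, 5]. What is new is the principal part of $\mathcal L$, the size of the error caused by random coefficients, and the constructions showing that this error is felt in full.

The multiplier $\gamma$ can always be eliminated from (1.3), leaving a compact operator $\mathcal S$ that acts on $\lambda$. Let $V(t)$ be the covariance matrix of $B(t)$. Under the boundedness and sign assumptions of [10], we prove three things.

First, $\mathcal L$ is injective if $V^{-1}\in L^1(0,T)$, and no $L^p$ with $p<1$ suffices.

Second, when the Riccati equation is solvable, $\mathcal S$ has $cr+o(r)$ eigenvalues above $r^{-2}$. Here $c=\frac1\pi\int_0^T\operatorname{tr}\Sigma^{1/2}dt$, and the symbol $\Sigma$ is a weighted covariance of $B$.

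Third, if $V$ is also uniformly positive, the remainder behaves as follows.

| The control enters | Regularity | Remainder |
|---|---|---|
| the drift only | $\Sigma$ of bounded variation | $O(r^{1/2})$ |
| the drift and the Brownian term | $B,D,R$ are $\frac12$-Hölder in $L^1(\Omega)$ | $O(r^{2/3})$ |
| the jumps as well | none, or even constant in time | $o(r)$ |

In no row can the power of $r$ be multiplied by a prescribed factor tending to zero. By comparison, a scalar Sturm–Liouville problem with a smooth positive weight has remainder $O(1)$. In our examples for the first two rows the symbol is constant, and the loss disappears if $A$ is set to zero. In the third, the loss comes from the terminal weight $G$.

Section 2 collects the tools from operator theory, and Section 3 states the results. Injectivity is treated in Section 4, the asymptotics in Section 5, and their optimality in Section 6. The letter $K$ denotes constants that depend only on the model and may change between occurrences.

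## 2 Preliminaries

We write $L^2$ for deterministic square integrable functions on $[0,T]$, with values in the Euclidean space indicated by the context. A matrix function is identified with the corresponding multiplication operator. We use the following notation.

- $(\mathcal If)(t)=\int_0^tf(s)\,ds$. This operator is Hilbert–Schmidt on $L^2$.
- $\mathbb D=\{f\in H^1(0,T;\mathbb R^n):f(T)=0\}$, the range of $\mathcal I^*$.
- $\mathfrak S_{p,\infty}$ is the ideal of compact operators with singular values $s_k=O(k^{-1/p})$. Trace class operators lie in $\mathfrak S_{1,\infty}$, and Hilbert–Schmidt operators lie in $\mathfrak S_{2,\infty}$.
- $c(\Sigma)=\frac1\pi\int_0^T\operatorname{tr}\Sigma(t)^{1/2}dt$ for a bounded matrix function $\Sigma\ge0$.
- $\Sigma$ has finite $p$-variation if, for some version of it, $\sum_i|\Sigma(t_{i+1})-\Sigma(t_i)|^p$ is bounded over all partitions.

**Theorem 2.1** (Krein; see [4, Chapter IV] and [5, Chapter III]). *Let $\mathcal V$ be a compact operator on a Hilbert space, with spectral radius zero. If $\mathcal V+\mathcal V^*$ is trace class, then $\mathcal V\in\mathfrak S_{1,\infty}$.*

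For a bounded self-adjoint operator $\mathcal M$ on $L^2$, let $\mathfrak n(r;\mathcal M)$ be the number of eigenvalues of $\mathcal I\mathcal M\mathcal I^*$ above $r^{-2}$. By the min–max principle, this is the largest dimension of a subspace of $\mathbb D$ whose nonzero elements satisfy

$$
r^2\langle\mathcal Mf,f\rangle>\|f'\|^2.\tag{2.1}
$$

**Lemma 2.2.**

*(i) $\mathfrak n(r;\mathcal M)$ is nondecreasing in $\mathcal M$, and a perturbation of rank $q$ changes it by at most $q$. For $0<\eta<1$,*

$$\mathfrak n(r;(1-\eta)\mathcal M_1+\eta\mathcal M_2)\le\mathfrak n(r;\mathcal M_1)+\mathfrak n(r;\mathcal M_2).$$

*(ii) If $\Sigma\ge0$ is a step function with $q$ steps, then $|\mathfrak n(r;\Sigma)-c(\Sigma)r|\le nq$.*

*(iii) If $h\ge0$ is a bounded scalar function, then $\mathfrak n(r;hI)\le2n\big(r\sqrt{T\|h\|_{L^1}}+1\big)$.*

*Proof.* Part (i) follows from the min–max principle.

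For (ii), imposing zero values at the partition points shrinks $\mathbb D$. Dropping all continuity and boundary conditions at these points enlarges it. In both cases the problem splits into scalar problems. An eigenvalue $\sigma^2$ of $\Sigma$ on a step of length $l$ contributes $\#\{k\ge1:k\pi<r\sigma l\}$ in the first case and $\#\{k\ge0:k\pi<r\sigma l\}$ in the second. Both numbers are within $1$ of $r\sigma l/\pi$.

For (iii), let $q=\lfloor r\sqrt{T\|h\|_{L^1}}\rfloor+1$. Divide $[0,T]$ into at most $2q$ intervals, each of length at most $T/q$ and of $h$-mass at most $\|h\|_{L^1}/q$. If $f$ vanishes at their left endpoints, then

$$\int_0^T h|f|^2dt\le T\|h\|_{L^1}q^{-2}\|f'\|^2\le r^{-2}\|f'\|^2.$$

So (2.1) fails on a subspace of codimension at most $2nq$. $\square$

## 3 Main results

The following assumptions are those of [10], except that we require no path regularity.

- **(A1)** $A,A_1,B,B_1,C,C_1,D,D_1$ are bounded and predictable.
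- **(A2)** $\alpha,\alpha_1,\beta,\beta_1$ are bounded and predictable, and their $L^2(\nu)$ norms are uniformly bounded.
- **(A3)** $Q,Q_1,R,R_1$ are bounded, predictable and nonnegative definite, and $R\ge\delta I$ for some $\delta>0$. The matrix $G\ge0$ is bounded and $\mathcal F_T$-measurable.

Let $X^u$ solve

$$
dX=(AX+Bu)\,dt+(CX+Du)\,dW+\int_{U_0}(\alpha X_-+\beta u)\,\tilde N(dt,dz),\qquad X(0)=0.\tag{3.1}
$$

The usual estimate gives $\mathbb E\sup_{s\le t}|X^u(s)|^2\le K\,\mathbb E\int_0^t|u|^2ds$. Hence

$$
J_0(u)=\mathbb E\Big[\langle GX^u(T),X^u(T)\rangle+\int_0^T\big(\langle QX^u,X^u\rangle+\langle Ru,u\rangle\big)dt\Big]
$$

is the square of an equivalent Hilbert norm on $\mathcal U$. Adjoints of the following operators are taken with respect to this norm:

$$
\mathcal R_0u=\mathbb E[AX^u+Bu],\qquad \mathcal R_1u=\mathbb EX^u=\mathcal I\mathcal R_0u,\qquad \mathcal R_2u=\mathbb Eu.
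$$

The relaxed cost has quadratic part $J_0$. Up to a constant, the multipliers add $2\langle\lambda,\mathcal R_1u\rangle+2\langle\gamma,\mathcal R_2u\rangle$ to it. They therefore shift its minimizer by $-\mathcal R_1^*\lambda-\mathcal R_2^*\gamma$, and

$$
\mathcal L=(\mathcal L_{ij})_{i,j=1,2},\qquad\mathcal L_{ij}=\mathcal R_i\mathcal R_j^*.
$$

In particular, $\mathcal L$ does not depend on $x,a,b$ or on the coefficients with index 1.

Deterministic controls show that $\mathcal R_2$ is onto, so $\mathcal L_{22}$ has a bounded inverse. Eliminating $\gamma$ from (1.3) leaves the operator

$$
\mathcal S=\mathcal L_{11}-\mathcal L_{12}\mathcal L_{22}^{-1}\mathcal L_{21}=\mathcal I\mathcal M\mathcal I^*,\qquad\mathcal M=\mathcal R_0\Pi\mathcal R_0^*,\tag{3.2}
$$

where $\Pi$ is the orthogonal projection onto $\ker\mathcal R_2$. Equivalently,

$$
\langle\mathcal Mf,f\rangle=\sup\big\{2\langle f,\mathbb E[AX^u+Bu]\rangle-J_0(u):\ u\in\mathcal U,\ \mathbb Eu=0\big\}.\tag{3.3}
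$$

Put $V=\mathbb E[(B-\mathbb EB)(B-\mathbb EB)^\top]$.

**Theorem 3.1.** *Let (A1)–(A3) hold.*

*(i) $\mathcal S$ is trace class and $\mathcal L$ is not onto.*

*(ii) If $V(t)$ is invertible for a.e. $t$ and $\int_0^T|V^{-1}|\,dt<\infty$, then $\mathcal L$ is injective.*

*(iii) For each $p\in(0,1)$ there is a model with $n=m=1$ and $\int_0^TV^{-p}dt<\infty$ for which $\mathcal L$ is not injective.*

Part (i) is elementary, and our main aim is to make it quantitative. For this we need the Riccati equation

$$
\begin{aligned}
dP={}&-\Big\{A^\top P+PA+C^\top\Lambda+\Lambda C+C^\top PC+Q-H^\top\Theta^{-1}H\\
&\qquad+\int_{U_0}\big(\alpha^\top\Gamma+\Gamma\alpha+\alpha^\top(P+\Gamma)\alpha\big)\nu(dz)\Big\}dt+\Lambda\,dW+\int_{U_0}\Gamma\,\tilde N(dt,dz),
\end{aligned}\tag{3.4}
$$

with $P(T)=G$. Here $P$ is evaluated at $t-$ on the right, and

$$
\begin{aligned}
\Theta&=R+D^\top PD+\int_{U_0}\beta^\top(P+\Gamma)\beta\,\nu(dz),\\
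H&=B^\top P+D^\top\Lambda+D^\top PC+\int_{U_0}\beta^\top\big(\Gamma+(P+\Gamma)\alpha\big)\nu(dz).
\end{aligned}
$$

Our $\Theta$ has the opposite sign to that of [10].

- **(A4)** Equation (3.4) has a symmetric solution with $P$ bounded, $P\ge0$, and $\mathbb E\int_0^T\big(|\Lambda|^2+\int_{U_0}|\Gamma|^2\nu(dz)\big)dt<\infty$.

This is the solvability statement used in [10, Lemma 3.5]. By [15], it follows from (A1)–(A3) when $\nu$ is finite and $\mathbb F$ is generated by $W$ and $N$.

Since $P(t-)+\Gamma(t,z)$ is the value of $P$ after a jump, the compensation formula shows that it is bounded and nonnegative almost everywhere. Thus $\delta I\le\Theta\le KI$. Define the symbol

$$
\Sigma=\mathbb E[B\Theta^{-1}B^\top]-\mathbb E[B\Theta^{-1}]\,\big(\mathbb E[\Theta^{-1}]\big)^{-1}\,\mathbb E[\Theta^{-1}B^\top].\tag{3.5}
$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $\mathcal S$, followed by zeros if there are only finitely many. Put $\mathfrak n(r)=\#\{k:\mu_k>r^{-2}\}$ and $c=c(\Sigma)$.

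**Theorem 3.2.** *Let (A1)–(A4) hold. Then $\mathfrak n(r)=cr+o(r)$, or equivalently*

$$
\lim_{k\to\infty}k^2\mu_k=\Big(\frac1\pi\int_0^T\operatorname{tr}\Sigma(t)^{1/2}dt\Big)^2.
$$

*The limit is zero if and only if $B(t)$ is deterministic for a.e. $t$. The eigenvalues of $\mathcal L_{11}$ obey the same formula with $\mathbb E[B\Theta^{-1}B^\top]$ in place of $\Sigma$.*

**Remark 3.1.** The numbers $\sqrt{\mu_k}$ are the semi-axes of the ellipsoid $\{\mathbb EX^u:\mathbb Eu=0,\ J_0(u)\le1\}$. Any $k$-dimensional Galerkin compression of $\mathcal S$ has smallest eigenvalue at most $\mu_k=(c^2+o(1))k^{-2}$. The last assertion of the theorem isolates the effect of the constraint $\mathbb Eu=b$: it replaces a second moment of $B$ by a covariance.

**Theorem 3.3.** *Let (A1)–(A4) hold, and let $V$ be uniformly positive definite.*

*(i) If $D=0$, $\beta=0$ and $\Sigma$ has bounded variation, then $\mathfrak n(r)=cr+O(r^{1/2})$.*

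*(ii) If $\Sigma$ has finite 2-variation, then $\mathfrak n(r)=cr+O(r^{2/3})$.*

*(iii) The hypothesis of (ii) holds if $\beta=0$ and $B,D,R$ are $\frac12$-Hölder continuous from $[0,T]$ to $L^1(\Omega)$.*

**Theorem 3.4.** *Let $\rho(r)>0$ tend to zero as $r\to\infty$. In each case below there is a model satisfying (A1)–(A4), with $V\equiv I$ and $R\equiv I$, such that*

$$
\limsup_{r\to\infty}\frac{\mathfrak n(r)-cr}{\rho(r)\,r^\theta}=+\infty.
$$

*(a) $\theta=\frac12$, with $n=m=2$, $D=0$, $\beta=0$ and $\Sigma\equiv I$.*

*(b) $\theta=\frac23$, with $n=m=2$, $\beta=0$, $\Sigma\equiv I$, and $B,D$ constant in time.*

*(c) $\theta=1$, with $n=m=1$, $D=0$, $\nu$ a unit point mass, and all coefficient processes constant in time.*

In all our examples, $\nu$ is a unit point mass and $\mathbb F$ is generated by $W$ and $N$ started at time $-1$. Then $\mathcal F_0$ carries the auxiliary random variables we need, and (A4) follows from [15] on $[-1,T]$. Coefficients that are not mentioned are zero. The coefficient processes have continuous paths, so the examples also meet the path requirement of [10].

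## 4 Injectivity of the multiplier operator

*The proof of Theorem 3.1.* (i) By (3.2), $\mathcal S$ is trace class. Block elimination makes $\mathcal L$ congruent to $\operatorname{diag}(\mathcal S,\mathcal L_{22})$ through a boundedly invertible operator. Thus $\mathcal L$ is not onto. Moreover, $\mathcal L$ is injective exactly when $\mathcal S=\mathcal R_1\Pi\mathcal R_1^*$ is, that is, when $\{\mathbb EX^u:\mathbb Eu=0\}$ is dense in $L^2$.

(ii) For a bounded deterministic function $h$, put $u_h=(B-\mathbb EB)^\top V^{-1}h$. Then

$$\mathbb Eu_h=0,\qquad\mathbb E[Bu_h]=h,\qquad\mathbb E|u_h|^2=\langle V^{-1}h,h\rangle.$$

In particular $u_h\in\mathcal U$. The operator $\Psi h=\mathbb E[AX^{u_h}]$ satisfies $|\Psi h(t)|^2\le K\int_0^t|V^{-1}||h|^2ds$. Iterating gives

$$\|\Psi^j\|_{L^\infty\to L^\infty}^2\le\frac{(K\|V^{-1}\|_{L^1})^j}{j!},$$

so $I+\Psi$ is invertible on $L^\infty$. Therefore $\mathbb EX^{u_h}=\mathcal I(h+\Psi h)$ runs through all Lipschitz functions vanishing at zero. These are dense in $L^2$.

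(iii) Choose $\eta>0$ with $p(1+2\eta)<1$. Let $T=1$ and write $s=1-t$. Put

$$\chi(t)=\chi_0+\int_0^t(1-v)^{-1/2}dW(v),\qquad t<1,$$

where $\chi_0$ is $\mathcal F_0$-measurable and uniform on $[0,2\pi]$. Take $D=R=1$ and

$$
A=\frac{(\frac52+\eta)s^\eta\cos\chi}{2+s^{1+\eta}\cos\chi},\qquad B=\frac{s^{1/2+\eta}\sin\chi}{2+s^{1+\eta}\cos\chi}.
$$

Both processes are bounded and extend continuously by zero at $t=1$. Since $\chi(t)$ is uniform modulo $2\pi$, we have $\mathbb EB=0$ and $V\ge s^{1+2\eta}/18$. Hence $V^{-p}$ is integrable.

By Itô's formula, $Y=2s+s^{2+\eta}\cos\chi$ satisfies

$$dY=-(AY+2)\,dt-BY\,dW,\qquad Y(1)=0.$$

For any control $u$, the drift of $X^uY$ is

$$Y(AX^u+Bu)-X^u(AY+2)-BYu=-2X^u.$$

This product vanishes at both endpoints, so $\int_0^1\mathbb EX^u\,dt=0$ for every $u$. Thus $\mathcal R_1^*1=0$, and $(\lambda,\gamma)=(1,0)$ lies in $\ker\mathcal L$. $\square$

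## 5 The Weyl law and its remainder

### 5.1 The principal part

Put $\Xi=-\Theta^{-1}H$. By (A4), $\mathbb E\int_0^T|\Xi|^2dt<\infty$. The first lemma is the familiar completion of squares.

**Lemma 5.1.** *Under (A1)–(A4), the map $u\mapsto w=\Theta^{1/2}(u-\Xi X^u_-)$ is an isometry from $(\mathcal U,J_0)$ onto $\mathcal U$ with its usual norm.*

*Proof.* Let $u$ be predictable with $\int_0^T|u|^2dt<\infty$ a.s., and write $X=X^u$. Itô's formula and (3.4) show that

$$
\langle P(t)X(t),X(t)\rangle+\int_0^t\big(\langle QX,X\rangle+\langle Ru,u\rangle-|w|^2\big)ds\tag{5.1}
$$

is a local martingale starting at zero. If $u\in\mathcal U$, we localize and pass to the limit, by dominated convergence in the first term and monotone convergence in the others. This gives $J_0(u)=\|w\|^2$.

Conversely, let $w\in\mathcal U$, and substitute $u=\Xi X_-+\Theta^{-1/2}w$ in (3.1). Since $\int_0^T|\Xi|^2dt<\infty$ a.s., the result is a linear equation driven by semimartingales. It has a unique càdlàg solution, and $\int_0^T|u|^2dt<\infty$ a.s. Localizing (5.1) and using $P,Q\ge0$ gives $\delta\|u\|^2\le\|w\|^2$. Hence $u\in\mathcal U$. $\square$

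**Lemma 5.2.** *Under (A1)–(A4), the operators $\mathcal M-\Sigma$ and $\mathcal R_0\mathcal R_0^*-\mathbb E[B\Theta^{-1}B^\top]$ are Hilbert–Schmidt. If $D=0$ and $\beta=0$, they belong to $\mathfrak S_{1,\infty}$.*

*Proof.* **Step 1: the general case.** Put

$$\hat B=\begin{pmatrix}B\\I\end{pmatrix},\qquad F=\begin{pmatrix}A+B\Xi\\\Xi\end{pmatrix}.$$

In the variable $w$ of Lemma 5.1, the map $u\mapsto(\mathcal R_0u,\mathcal R_2u)$ becomes $\mathcal T=\mathcal T_0+\mathcal T_1$, where

$$\mathcal T_0w=\mathbb E[\hat B\Theta^{-1/2}w],\qquad\mathcal T_1w=\mathbb E[FX^u].$$

Since $\mathcal T_0^*f=\Theta^{-1/2}\hat B^\top f$, the operator $\mathcal T_0\mathcal T_0^*$ is multiplication by $\hat M=\mathbb E[\hat B\Theta^{-1}\hat B^\top]$.

For a.e. $t$, the map $w\mapsto\mathcal T_1w(t)\in\mathbb R^{n+m}$ has norm at most $K(\mathbb E|F(t)|^2)^{1/2}$. By Bessel's inequality, every finite orthonormal family $(w_i)$ satisfies

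$$\sum_i\|\mathcal T_1w_i\|^2\le K\,\mathbb E\int_0^T|F|^2dt<\infty.$$

So $\mathcal T_1$ is Hilbert–Schmidt, and hence so is

$$
\mathcal T\mathcal T^*-\hat M=\mathcal T_1\mathcal T_0^*+\mathcal T_0\mathcal T_1^*+\mathcal T_1\mathcal T_1^*.\tag{5.2}
$$

**Step 2: uncontrolled noise.** Let $D=0$ and $\beta=0$. The last term of (5.2) is trace class. To place (5.2) in $\mathfrak S_{1,\infty}$, it suffices to treat $\mathcal T_1\mathcal T_0^*$.

Now $\Theta=R$, and $\Xi=-R^{-1}B^\top P$ is bounded. So is the $n\times2(n+m)$ matrix $\Phi=(BR^{-1}\hat B^\top,\ F^\top)$. For a constant $\ell$ and a deterministic $g\in L^2$, let $Y(0)=0$ and

$$
dY=\big((A+B\Xi-\ell I)Y+\Phi g\big)dt+CY\,dW+\int_{U_0}\alpha Y_-\,\tilde N(dt,dz).
$$

Define $\mathcal Vg=\mathbb E[\Phi^\top Y]$. The usual estimate gives $|\mathcal Vg(t)|\le K\int_0^t|g|\,ds$. Thus $\mathcal V$ is a Volterra integral operator with a bounded kernel. It is therefore compact and has spectral radius zero.

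Fix $\ell$ large enough that Itô's formula yields

$$0\le\mathbb E|Y(T)|^2\le2\langle\mathcal Vg,g\rangle.$$

Then $\mathcal V+\mathcal V^*$ is nonnegative and has a bounded kernel. Its compression to step functions on $2^j$ equal intervals has trace at most $K$, uniformly in $j$. These spaces increase to a dense subspace, so $\mathcal V+\mathcal V^*$ is trace class. Theorem 2.1 now gives $\mathcal V\in\mathfrak S_{1,\infty}$.

If $g=(e^{-\ell t}f,0)$, then $e^{\ell t}Y$ is the state corresponding to $w=\mathcal T_0^*f$. The second block of $\mathcal Vg$ is therefore $e^{-\ell t}\mathcal T_1\mathcal T_0^*f$. Hence $\mathcal T_1\mathcal T_0^*\in\mathfrak S_{1,\infty}$.

**Step 3: eliminating $\gamma$.** The upper left block of (5.2) gives the assertion about $\mathcal R_0\mathcal R_0^*$. The lower right blocks of $\mathcal T\mathcal T^*$ and $\hat M$ are $\mathcal L_{22}$ and $\mathbb E[\Theta^{-1}]$, and both are boundedly invertible. By the resolvent identity, their inverses differ by an element of the same ideal as (5.2). The two Schur complements, which are $\mathcal M$ and $\Sigma$, therefore also differ by an element of that ideal. $\square$

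### 5.2 Counting the eigenvalues

From (3.5),

$$\langle\Sigma y,y\rangle=\min_{g\in\mathbb R^m}\mathbb E|\Theta^{-1/2}(B^\top y+g)|^2.$$

With $\Theta$ replaced by $I$, the minimum is $\langle Vy,y\rangle$. Hence

$$
K^{-1}V\le\Sigma\le\delta^{-1}V.\tag{5.3}
$$

*The proof of Theorem 3.2.* Given $\varepsilon>0$, choose a step function $\Sigma_\varepsilon\ge0$ with $\|\Sigma-\Sigma_\varepsilon\|_{L^1}\le\varepsilon$. Put $\mathcal E=\mathcal M-\Sigma_\varepsilon$.

By Lemma 5.2, $\mathcal M-\Sigma$ is compact. So, up to a self-adjoint operator of finite rank, $\pm\mathcal E\le(|\Sigma-\Sigma_\varepsilon|+\varepsilon)I$. Lemma 2.2(i) and (iii) give, for every real $s$,

$$\limsup_{r\to\infty}r^{-1}\mathfrak n(r;s\mathcal E)\le K\sqrt{|s|\varepsilon}.$$

For $0<\eta<1$, Lemma 2.2(i) also gives

$$
\mathfrak n\big(r;(1-\eta)\Sigma_\varepsilon\big)-\mathfrak n\Big(r;-\frac{1-\eta}{\eta}\mathcal E\Big)\le\mathfrak n(r)\le\mathfrak n\Big(r;\frac{\Sigma_\varepsilon}{1-\eta}\Big)+\mathfrak n\Big(r;\frac{\mathcal E}{\eta}\Big).
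$$

Divide by $r$ and use Lemma 2.2(ii), noting that $|c(\Sigma_\varepsilon)-c(\Sigma)|\le K\sqrt\varepsilon$. Letting $r\to\infty$, then $\varepsilon\to0$, then $\eta\to0$ yields $\mathfrak n(r)/r\to c$.

By (5.3), $c=0$ exactly when $V=0$ a.e. The same counting argument applies to $\mathcal L_{11}=\mathcal I\mathcal R_0\mathcal R_0^*\mathcal I^*$. $\square$

*The proof of Theorem 3.3.* Let $p=1$ in (i) and $p=2$ in (ii). Then $\Sigma$ has finite $p$-variation and is uniformly positive by (5.3). Also $\mathcal M-\Sigma\in\mathfrak S_{p,\infty}$ by Lemma 5.2.

Fix a large integer $q$ and take the right-continuous version of $\Sigma$. Start a new step whenever $\Sigma$ has moved by $q^{-1/p}$ from its value at the start of the current step. This produces a step function $\Sigma_q$ with at most $Kq$ steps and $|\Sigma-\Sigma_q|\le q^{-1/p}$ a.e. By uniform positivity, $|c(\Sigma_q)-c|\le Kq^{-1/p}$.

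There is a self-adjoint operator $\mathcal E_q$ of rank at most $q$ with $\|\mathcal M-\Sigma-\mathcal E_q\|\le Kq^{-1/p}$. Hence

$$(1-Kq^{-1/p})\Sigma_q\le\mathcal M-\mathcal E_q\le(1+Kq^{-1/p})\Sigma_q.$$

Lemma 2.2(i) and (ii) now give

$$|\mathfrak n(r)-cr|\le K(q+rq^{-1/p}).$$

Choosing $q=\lceil r^{p/(p+1)}\rceil$ proves (i) and (ii).

For (iii), the drift in (3.4) is integrable and the martingale part is square integrable. So there is a nonnegative $h\in L^1(0,T)$ such that

$$\mathbb E|P(t)-P(s)|\le\Big(\int_s^th\Big)^{1/2},\qquad s\le t.$$

As $\beta=0$, we have $\Theta=R+D^\top PD$. Thus $\hat B\Theta^{-1}\hat B^\top$ is a Lipschitz function of $(B,D,R,P)$ on their range. Also $\Sigma$ is a Lipschitz function of $\hat M$, because $\mathbb E[\Theta^{-1}]\ge K^{-1}I$. It follows that $|\Sigma(t)-\Sigma(s)|^2\le K\int_s^t(1+h)$, so $\Sigma$ has finite 2-variation. $\square$

**Remark 5.1.** The same asymptotics describe $\mathcal L$ itself near zero. Fix $0<\mu_*<\inf\operatorname{spec}\mathcal L_{22}$. For $0<\mu\le\mu_*$, put

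$$\mathcal S_\mu=\mathcal L_{11}-\mathcal L_{12}(\mathcal L_{22}-\mu)^{-1}\mathcal L_{21}=\mathcal I\big(\mathcal M+O(\mu)\big)\mathcal I^*.$$

The kernels of $\mathcal L-\mu$ and $\mathcal S_\mu-\mu$ have equal dimension, and $\mathcal S_\mu$ is continuous and nonincreasing in $\mu$. So the number of eigenvalues of $\mathcal L$ in $(r^{-2},\mu_*]$ differs by a constant from $\mathfrak n(r;\mathcal M+O(r^{-2}))$. An extra term of norm $O(r^{-2})$ affects neither proof above.

## 6 Optimality of the remainders

### 6.1 Control of the drift and of the Brownian term

We use a random nilpotent matrix $A$ to move a band of eigenvalues across a given level while leaving the symbol unchanged.

*The proof of Theorem 3.4(a) and (b).* Let $p=1$ in (a) and $p=2$ in (b), so that $\theta=p/(p+1)$. Take $T=\pi$, $n=m=2$, $R=I$ and $G=Q=0$. Then $P=0$, $\Theta=I$ and $J_0(u)=\|u\|^2$.

The functions

$$e_k(t)=\sqrt{2/\pi}\,\cos\big((k-\tfrac12)t\big),\qquad k\ge1,$$

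are orthonormal and vanish at $\pi$. Their derivatives are orthogonal, with norms $k-\frac12$.

**Step 1: the bands.** For integers $k_j$ with $k_{j+1}\ge4k_j$, put

$$d_j=\lfloor(2^{-j}k_j/3)^\theta\rfloor,\qquad\varepsilon_j=3d_j/k_j,\qquad I_j=\{k_j+1,\dots,k_j+d_j\}.$$

Since $\rho\to0$, we can choose each $k_j$ so large that $d_j\ge1$ and $d_j\ge j\rho(k_j)k_j^\theta$. By construction,

$$
\varepsilon_jd_j^{1/p}\le2^{-j}.\tag{6.1}
$$

In particular $\varepsilon_j\le\frac12$ and $d_j\le k_j$. Let $h_k=\varepsilon_j$ for $k\in I_j$, and let $h_k=0$ outside the bands. Define

$$\kappa_j(t,s)=\sum_{k\in I_j}h_ke_k(t)e_k(s),\qquad\kappa=\sum_{j\ge1}\kappa_j.$$

**Step 2: the coefficients.** All auxiliary variables below are independent and $\mathcal F_0$-measurable. Let $\xi$ be a symmetric random sign. Let $Z$ equal $\begin{pmatrix}0&1\\0&0\end{pmatrix}$ or its transpose, with equal probability. Then

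$$Z^2=0,\qquad2\,\mathbb EZ=S:=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

We take $A=\phi Z$, where $\phi$ is a bounded scalar process independent of $Z$. Since $ZA=0$,

$$
A(t)X^u(t)=\phi(t)Z\int_0^t(Bu\,ds+Du\,dW).\tag{6.2}
$$

In both cases we shall have $\mathbb EB=0$ and $V=\Sigma=I$, so $c=2$. We shall also show that, for deterministic $f\in L^2$, the control $u=B^\top f$ satisfies

$$
\mathbb E[A(t)X^u(t)]=S\int_0^t\kappa(t,s)f(s)\,ds.\tag{6.3}
$$

*Case (a).* By (6.1), $\bar h=\sum_kh_k\le1$. Let $\iota$ be a random index with $\mathbb P(\iota=k)=h_k/\bar h$, and let $\xi'$ be another symmetric sign. Set

$$\psi(t)=\xi'\cos\big((\iota-\tfrac12)t\big),\qquad B=\xi\sqrt{1+\psi}\,I,\qquad D=0,\qquad\phi=\frac{4\bar h}{\pi}\psi.$$

Then $\mathbb EB=0$, $V=I$ and $Bu=(1+\psi)f$. Moreover $\mathbb E[\phi(t)(1+\psi(s))]=2\kappa(t,s)$. So (6.2) gives (6.3).

*Case (b).* Take $B=D=\xi I$, so that $Bu=Du=f$. Put

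$$g_j(t)=2^j\int_0^t\kappa_j(t,s)\,dW(s).$$

This centered Gaussian process is continuous, because $\kappa_j$ is a finite sum of products of smooth functions. Its variance $v_j(t)$ is at most $\frac2\pi4^j\varepsilon_j^2d_j\le1$, by (6.1). Let $\mathbb P(\iota=j)=2^{-j}$, and set

$$\phi(t)=2e^{v_\iota(t)/2}\sin g_\iota(t).$$

Then $|\phi|\le2\sqrt e$ and $\mathbb E\phi=0$. Gaussian integration by parts gives

$$\mathbb E\Big[\sin g_j(t)\int_0^tf\,dW\Big]=e^{-v_j(t)/2}\,2^j\int_0^t\kappa_j(t,s)f(s)\,ds.$$

Averaging over $\iota$ and $Z$ in (6.2) proves (6.3).

**Step 3: the count.** The control $u=B^\top f$ has $\mathbb Eu=0$, $\mathbb E[Bu]=f$ and $\|u\|=\|f\|$. Insert it in (3.3). By (6.3) and the symmetry of $\kappa$ and $S$,

$$
\langle\mathcal Mf,f\rangle\ge\|f\|^2+\int_0^\pi\!\!\int_0^\pi\kappa(t,s)\langle f(t),Sf(s)\rangle\,ds\,dt.
$$

The right side is diagonal in the functions $e_k^\pm=e_k\,(1,\pm1)^\top/\sqrt2$, with entries $1\pm h_k$. The form $\|f'\|^2$ is also diagonal in them, with entries $(k-\frac12)^2$. Take $r=k_j$. There are three kinds of index to check.

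- If $k\le k_j$ lies in no band, then $r^2(1\pm h_k)=k_j^2>(k-\frac12)^2$.
- If $k$ lies in an earlier band, then $k\le k_j/2$, so $r^2(1\pm h_k)\ge k_j^2/2>k^2$.
- If $k\in I_j$, then $r^2(1+h_k)=k_j^2+3k_jd_j\ge(k_j+d_j)^2>(k-\frac12)^2$.

Thus (2.1) holds on the span of the $e_k^\pm$ with $k\le k_j$ and the $e_k^+$ with $k\in I_j$. Consequently

$$\mathfrak n(k_j)-2k_j\ge d_j\ge j\rho(k_j)k_j^\theta.\qquad\square$$

### 6.2 Control of the jumps

When $\beta\ne0$, the symbol contains $\Gamma$, which need not be regular in time. We show that the terminal weight alone can produce any measurable symbol within a fixed range. A standard homogenization argument then finishes the proof.

*The proof of Theorem 3.4(c).* Let $T=1$, $R=1$ and $B=\beta=\xi$, where $\xi$ is an $\mathcal F_0$-measurable symmetric sign. Then $V=1$. Let $N_t$ count the jumps in $(0,t]$, and let $\tau$ be the first of them. Equation (3.1) becomes $dX=\xi u\,dN_t$.

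For a bounded Borel function $g\ge0$, take $G=g(\tau)\mathbf 1_{\{N_1=1\}}$. On $\{N_1=1\}$ we have $X(1)=\xi u(\tau)$. The strong Markov property and the compensation formula give

$$
J_0(u)=\mathbb E\int_0^1\vartheta u^2\,dt,\qquad\vartheta(t)=1+g(t)e^{t-1}\mathbf 1_{\{t\le\tau\}}.
$$

Without the constraint, the maximizer in (3.3) is $u=\xi f/\vartheta$. It has mean zero, so it is also the constrained maximizer. Hence $\mathcal M$ is exactly multiplication by

$$
\sigma(t)=\mathbb E[\vartheta(t)^{-1}]=1-e^{-t}\,\frac{g(t)e^{t-1}}{1+g(t)e^{t-1}}.
$$

By Lemma 5.2, $\Sigma=\sigma$ a.e., since a compact multiplication operator on $L^2$ vanishes. As $e/5<1$, every Borel function $\sigma$ with values in $[\frac45,1]$ arises from a bounded $g\ge0$.

For an increasing sequence of integers $m_j$, divide $(2^{-j},2^{1-j}]$ into $2m_j$ equal intervals. Let $\sigma$ take the values $\frac45$ and $1$ on them alternately. Then

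$$c=\frac{\sqrt{4/5}+1}{2\pi},$$

whatever the $m_j$ are. Let $\sigma_j$ equal $\sigma$ on $(2^{1-j},1]$ and $\frac9{10}$ elsewhere. This step function depends only on $m_1,\dots,m_{j-1}$. By strict concavity of the square root, $c(\sigma_j)>c$.

Suppose $m_1,\dots,m_{j-1}$ have been chosen. By Lemma 2.2(ii), there is $r_j\ge j$ with

$$\mathfrak n(r_j;\sigma_j)-cr_j\ge j\rho(r_j)r_j.$$

Choose a subspace $E_j\subset\mathbb D$ of dimension $\mathfrak n(r_j;\sigma_j)$ and a number $\eta_j>0$ such that

$$r_j^2\int_0^1\sigma_jf^2dt\ge(1+\eta_j)\|f'\|^2,\qquad f\in E_j.$$

For every increasing continuation of the sequence, $|\int_0^t(\sigma-\sigma_j)\,ds|\le1/m_j$ for all $t$. Integration by parts then gives

$$\Big|\int_0^1(\sigma-\sigma_j)f^2dt\Big|\le\frac2{m_j}\|f'\|^2,\qquad f\in\mathbb D.$$

Choose $m_j>2r_j^2/\eta_j$, larger than its predecessors. Then (2.1) holds on $E_j$ with $\mathcal M=\sigma$ and $r=r_j$. Therefore $\mathfrak n(r_j)-cr_j\ge j\rho(r_j)r_j$ for every $j$. $\square$
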